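# Max-Following with a Least-Squares Oracle: $\sqrt T$ Regret under Oblivious Smoothed Initial States

Claude

*Autonomous unpublished manuscript*

## Abstract

Max-following improves on $K$ base policies without structural assumptions on the MDP. When the initial distribution is fixed, it reduces to offline regression. When an adversary chooses the initial states, the known algorithm needs an online learner, which it implements by enumerating the value class $\mathcal V$. We show that weighted least squares suffices if the adversary is oblivious and $\sigma$-smooth with respect to an unknown measure. If the finite class $\mathcal V$ contains the base value functions and $\sigma$ is known, our algorithm has regret $\mathrm{poly}(H,K,\log(|\mathcal V|T))\sqrt{T/\sigma}/\beta$ against the worst $\beta$-approximate max-following policy. The dynamics are arbitrary, so later states need not be smooth. The dependence on $T$, $\sigma$ and $\beta$ is optimal up to logarithms among learners that access $\mathcal V$ only through the oracle. Such learners suffer linear regret without smoothing, and regret $\Omega(T^{2/3})$ if they use the state-independent exploration of earlier work. We also attain the $T^{2/3}$ rate against adaptive smooth adversaries.

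## 1 Introduction

Optimal policies are hard to learn in large MDPs unless the dynamics have special structure. Max-following pursues a different target: given a few base policies, follow at each state the one with the largest value. Hussing et al. [2024] showed that this target can be reached with supervised regression alone, provided every episode starts from the same distribution.

Sengupta, Mhammedi and Marinov [2025] let an adversary choose the initial states. Their algorithm AMI has regret of order $\sqrt T/\beta$, but its oracle keeps a weight for every function in the value class. They close by proposing three directions: removing this enumeration, exploring actively, and using a regression oracle in a smoothed model. We show that the three are linked. A regression oracle can replace enumeration only if the adversary is restricted, and it cannot reach $\sqrt T$ with AMI's exploration rule. With smoothing and active exploration, it can.

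| Algorithm | Initial states | Access to $\mathcal V$ | Regret in $T,\sigma,\beta$ |
|---|---|---|---|
| AMI | arbitrary | online learner | $\sqrt T/\beta$ |
| Theorem 5.1 | smooth, oblivious | weighted least squares | $\sqrt{T/\sigma}/\beta$ |
| Theorem 5.2 | smooth, adaptive | least squares | $T^{2/3}(\sigma\beta^2)^{-1/3}$ |

Two obstacles separate this problem from smoothed online regression.

1. **Smoothness does not propagate.** Each refit changes the policy and may send it to entirely new states. Mistakes at one step therefore produce non-smooth data at all later steps, and this feedback can compound exponentially in the horizon.
2. **Labels cost regret.** To observe a base value, the learner must give up its own policy for the rest of the episode. It can afford about $\sqrt T$ labels, and must place them where the distribution has just moved.

Our main tool is a cascade of regressors that may abstain. Each one labels twice as often, and refits twice as often, as the one before it. It passes a state to the next regressor when a committee of least-squares fits to pure noise disputes its prediction there. Non-smooth data enter the error of the cascade with a coefficient that we can make small, which stops the feedback.

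## 2 Related Work

**Improving on base policies.** Cheng et al. [2020] and Liu et al. [2023] study the related max-aggregation benchmark, the latter with active exploration. Both use a fixed initial distribution, as do Hussing et al. [2024], whose benchmark we adopt. The closest work is that of Sengupta et al. [2025]. Their adversary is stronger than ours and their dependence on $K$ and $\log|\mathcal V|$ is better, but their oracle is online.

**Smoothed online learning.** The model goes back to Rakhlin et al. [2011]. Block et al. [2022] and Haghtalab et al. [2022] give oracle-efficient learners that sample from the base measure. We have no such access at later steps of an MDP. For an unknown base measure, Block et al. [2024] analyze least squares in the well-specified case, Blanchard [2025] treats the agnostic case by recursive covering, and Voitovych et al. [2026] make the agnostic case oracle-efficient using Gaussian perturbations. These results observe every label and assume that every covariate is smooth. Our Lemma A.1 is a variant of the potential arguments of Xie et al. [2023] and Block et al. [2024].

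**Active learning and abstention.** Selective sampling with regression oracles has label bounds in terms of a disagreement coefficient or an eluder dimension [Krishnamurthy et al., 2017; Sekhari et al., 2023]. We need neither. Querying by committee is due to Seung et al. [1992], and randomly perturbed fits are a familiar measure of uncertainty [Osband et al., 2018]. Goldwasser et al. [2020] introduced the idea of abstaining where hypotheses that fit the training data disagree on the test data. Our committees need a stronger guarantee than a union bound over their members provides, because they can have far more members than the number of errors we allow (Lemma A.5).

**Oracle lower bounds.** Hiding a class behind an optimization oracle is a known technique [Hazan and Koren, 2016; Attias et al., 2025]. We combine it with a tree modeled on that of Sengupta et al. [2025].

## 3 Background

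The MDP has horizon $H$, state space $\mathcal X=\mathcal X_1\cup\dots\cup\mathcal X_H$, and arbitrary unknown transitions. Rewards are nonnegative and sum to at most $1$ in every episode. The base policies are $\pi^1,\dots,\pi^K$, and $V^k_h(x)$ is the expected return of $\pi^k$ from $x\in\mathcal X_h$.

Throughout we assume **realizability**: $\mathcal V$ is a finite class of functions $\mathcal X\to[0,1]$, and each $V_h^k$ agrees on $\mathcal X_h$ with a member of $\mathcal V$.

**Definition 3.1** (Approximate max-following [Hussing et al., 2024]). Let $\beta\in(0,1]$. An index $k$ is *good* at $x\in\mathcal X_h$ if $V_h^k(x)\ge\max_{k'}V_h^{k'}(x)-\beta$. The class $\Pi_{\mathsf{Bench}}(\beta)$ consists of the policies that follow a good base policy at every state.

**Definition 3.2** (Smooth adversary). Episode $t$ starts at $x_1^{(t)}\sim\nu_t$. The adversary is *$\sigma$-smooth* if $\nu_t\le\mu/\sigma$ for all $t$, where $\mu$ is a fixed probability measure unknown to the learner. It is *oblivious* if $\nu_1,\dots,\nu_T$ are fixed in advance and the draws are independent. It is *adaptive* if $\nu_t$ may depend on the past.

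For example, any schedule that switches among $n$ unknown distributions, however often, is $1/n$-smooth. With $G_t$ the return of episode $t$, the regret is

$$\mathrm{Reg}_T=\mathbb E\sum_{t=1}^T\Big(\inf_{\pi\in\Pi_{\mathsf{Bench}}(\beta)}V^\pi_1(x_1^{(t)})-G_t\Big).$$

**Definition 3.3** (Least-squares oracle). The oracle is a fixed map that takes states $x_i$, targets $y_i\in\mathbb R$ and weights $u_i\ge0$, and returns a minimizer of $\sum_i u_i(f(x_i)-y_i)^2$ over $f\in\mathcal V$. The returned function can be evaluated at any state.

We write $p(\phi)=\int\phi\,dp$ and $\|\phi\|_p=p(\phi^2)^{1/2}$ for a measure $p$. The symbol $\lesssim$ hides absolute constants, and $c$ is an absolute constant that may change from line to line.

## 4 Algorithm: Cascaded Abstention

The parameters are

$$L=\lceil\log_2(2|\mathcal V|HKT)\rceil,\qquad \tau=\frac\beta L,\qquad \Gamma=\frac{L^5}{\beta}\sqrt{\frac T\sigma}.$$

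We assume $\Gamma\le T/2$, since otherwise our bound is trivial. We also take $T$ to be a power of two. This loses nothing, because the proof bounds a sum of nonnegative per-episode terms. Let $w$ be the power of two in $[\sigma\Gamma,2\sigma\Gamma)$, so that $1\le w\le T$. Set

$$J=\log_2\frac Tw,\quad \varepsilon_j=2^{j-J},\quad N=HK(J+1),\quad R=36L^2,\quad \alpha=\frac1{2R},\quad M=\Big\lceil\frac{c_1NL^2}{\tau^2}\Big\rceil,$$

where $c_1$ is a large absolute constant. Note that $J+1\le L$.

The basic unit is a *stage*. It receives at most one state per episode and maintains a fit $\hat f$ and a set $U$ on which it abstains.

> **Algorithm 1** Stage$(\varepsilon)$
>
> Divide time into *windows* of $w$ episodes and *periods* of $1/\varepsilon$ windows. A *block* is a dyadic interval of windows inside a period. Give each episode an independent *tag*, equal to $i\ge1$ with probability $\alpha(1-\alpha)^{i-1}$.
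>
> 1. On receiving a state, request its label with probability $\varepsilon$.
> 2. At the start of a period, let $\mathcal D$ be the labeled data so far and $\hat f$ its least-squares fit. For the whole period, fix $\hat f$ and the class $\mathcal G=\{g_f:f\in\mathcal V\}$, where
> $$g_f=\frac{f-\hat f}{1+\frac1L\sum_{x\in\mathcal D}(f(x)-\hat f(x))^2}.$$
> 3. When a block $I$ ends, compute $U_I=\text{Cover}(I,\mathcal G,M/\varepsilon)$.
> 4. During a window, split the earlier windows of the period into at most $J$ blocks by binary expansion. Let $U$ be the union of their sets $U_I$.

The normalization in $g_f$ shrinks functions that the labels have already ruled out. The next routine locates the states that the remaining functions dispute. It uses no labels.

> **Algorithm 2** Cover$(I,\mathcal G,q)$
>
> Set $U=\emptyset$. For $i=1,\dots,R$:
>
> 1. Let $\mathcal P$ be the list of states received during $I$ that have tag $i$ and lie outside $U$.
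> 2. For $l=1,\dots,q$, draw fresh standard Gaussians $(\xi_x)_{x\in\mathcal P}$ and find $g_l\in\mathcal G$ that maximizes $\sum_{x\in\mathcal P}\xi_xg(x)$ up to an additive $1$.
> 3. Add $\{x:\sum_{l\le q}g_l(x)^2\ge1\}$ to $U$.
>
> Return $U$.

Each maximization takes $O(L)$ oracle calls in expectation (Lemma A.2). The set $U$ is stored as its list of functions.

> **Algorithm 3** CascadedMaxIteration (CMI)
>
> For each $h\in[H]$, $k\in[K]$ and $j\in\{0,\dots,J\}$, run a copy $(h,k,j)$ of Stage$(\varepsilon_j)$. A state *reaches* $(h,k,j)$ if every stage $(h,k,i)$ with $i<j$ abstains on it. In each episode:
>
> 1. Let $\hat V_h^k(x)$ be the fit of the first stage $(h,k,j)$ that does not abstain on $x$, or $0$ if all abstain.
> 2. Let $\hat\pi$ follow $\pi^k$ at $x\in\mathcal X_h$ with probability proportional to $\exp(\hat V_h^k(x)/\tau)$.
> 3. Draw an *owner* $(h,k,j)$ uniformly from the $N$ stages, and run $\hat\pi$ until step $h$. If $x_h$ reaches the owner, give $x_h$ to the owner.
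> 4. If the owner requests a label, follow $\pi^k$ from step $h$ on and report its return. Otherwise finish the episode with $\hat\pi$.

## 5 Theoretical Results

**Theorem 5.1** (CMI regret). *Assume realizability. In every MDP and against every oblivious $\sigma$-smooth adversary, CMI run with parameter $\sigma$ satisfies*

$$\mathrm{Reg}_T\lesssim\frac{(HK)^{5/2}L^8}{\beta}\sqrt{\frac T\sigma}.$$

*It makes $O(H^2K^2T/\sigma)$ oracle calls in expectation and otherwise runs in expected time $\mathrm{poly}(H,K,L,T)$.*

*Proof.* See Appendices A.1–A.5. ∎

The argument has three parts.

- Until its likelihood ratio against the softmax policy with true values exceeds a constant, the learner visits states that are smooth with respect to a fixed measure. Only errors made before that time matter.
- A stage with label rate $\varepsilon$ makes about $\sqrt T$ errors on such states and abstains on about $\sqrt T/\varepsilon$ of them.
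- The next stage can therefore afford rate $2\varepsilon$. At rate $1$, the remaining abstentions are few enough to count as errors.

The first part alone gives a result against adaptive adversaries. Call a learner **passive** if it explores as AMI does. With a fixed probability $\varepsilon$, independently of everything else, it switches to a uniformly random base policy at a uniformly random step. It uses only the rewards of these episodes. It may use all observed states in any way.

**Theorem 5.2** (Passive exploration). *Assume realizability. Consider the passive learner that refits each $\hat V_h^k$ by least squares after every episode and plays the softmax policy $\hat\pi$ of Algorithm 3. With $\varepsilon=\min\{1,HKL(\sigma\beta^2T)^{-1/3}\}$, against every adaptive $\sigma$-smooth adversary,*

$$\mathrm{Reg}_T\lesssim HKL\,T^{2/3}(\sigma\beta^2)^{-1/3}.$$

*Proof.* See Appendix A.6. ∎

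### 5.1 Lower bounds

Call a learner **oracle-only** if it knows the state space, the numerical parameters and a bound on $|\mathcal V|$, and learns about $\mathcal V$ only by calling the oracle and evaluating its outputs. It may make any finite number of calls. The learners of Theorems 5.1 and 5.2 are oracle-only.

**Theorem 5.3.** *Let $\sigma\le1/2$, $\beta\le2^{-8}$, $K=2$ and $H=\lceil2\log_2(1/\beta)\rceil$. For every oracle-only learner there are a realizable instance with $|\mathcal V|\le2^{H+1}T$, a least-squares oracle, and an oblivious $\sigma$-smooth adversary such that*

$$\mathrm{Reg}_T\gtrsim\min\Big\{T,\ \frac1{\beta H}\sqrt{\frac T\sigma}\Big\}.$$

On these instances $H$ and $L$ are logarithmic, so Theorem 5.1 is tight in $T$, $\sigma$ and $\beta$ up to logarithms. Taking $\sigma=1/T$ shows that no oracle-only learner has sublinear regret against unrestricted initial states.

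**Theorem 5.4.** *Let $\sigma\le1/2$, $\beta<1$, $K=2$ and $H=1$. For every passive oracle-only learner there are a realizable instance with $|\mathcal V|\le4T$, a least-squares oracle, and an oblivious $\sigma$-smooth adversary such that*

$$\mathrm{Reg}_T\gtrsim\min\{T,\ T^{2/3}\sigma^{-1/3}\}.$$

In particular, replacing the online learner inside AMI by an oracle-only method such as follow-the-perturbed-leader cannot preserve its rate. Both theorems are proved in Appendix B.

## 6 Conclusion and Future Work

Against oblivious smooth adversaries, max-following in an arbitrary MDP reduces to weighted least squares. The rate in $T$, $\sigma$ and $\beta$ is the best that the oracle allows, up to logarithms.

Two gaps remain. The $\sqrt T$ bound uses obliviousness to make the samples in Cover independent, and we do not know whether it holds against adaptive adversaries. The powers of $H$, $K$ and $L$ are large, and we have not tried to optimize them.

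## A Upper Bound Proofs

### A.1 Tools

We use two known facts.

**Bernstein's inequality, square-root form.** Let $\hat\Lambda$ be the counting measure of finitely many independent points, each possibly absent, and let $\Lambda=\mathbb E\hat\Lambda$. If $|\phi|\le2$, then with probability at least $1-e^{-5L}$,

$$\big|\|\phi\|_{\hat\Lambda}-\|\phi\|_\Lambda\big|\le c\sqrt L.\tag{1}$$

**Gaussian comparison** [Chatterjee, 2005]. Let $X,Y$ be Gaussian vectors in $\mathbb R^n$ with equal means, and let $\gamma=\max_{i,j}|\mathbb E(X_i-X_j)^2-\mathbb E(Y_i-Y_j)^2|$. Then

$$|\mathbb E\max_iX_i-\mathbb E\max_iY_i|\le\sqrt{\gamma\log n}.\tag{2}$$

**Lemma A.1.** *For a probability measure $\mu$ and finitely many functions $a_n:\mathcal X\to[0,b]$,*

$$\sum_n\mu(a_n)\le b+\Big(2\sum_n\mu\Big(a_n\sum_{n'<n}a_{n'}\Big)\Big)^{1/2}.$$

*Proof.* Let $S$ be the left side. Then $S^2\le\mu((\sum_na_n)^2)\le bS+2\sum_n\mu(a_n\sum_{n'<n}a_{n'})$. Solve for $S$. ∎

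The next reduction follows the bisection technique of Foster et al. [2018].

**Lemma A.2.** *Each maximization in Cover can be done with $O(L)$ oracle calls in expectation.*

*Proof.* Put $s(f)=\sum_{\mathcal P}\xi_x(f-\hat f)(x)$ and $d(f)=1+\frac1L\sum_{\mathcal D}(f-\hat f)^2$. We must maximize $s/d$, whose maximum OPT lies in $[0,\|\xi\|_1]$.

For $\lambda\ge0$, give each $x\in\mathcal D$ target $\hat f(x)$ and weight $\lambda/L$. Give each $x\in\mathcal P$ target $\hat f(x)+2T\xi_x$ and weight $1/(4T)$. Up to a constant, the objective is

$$\lambda d(f)-s(f)+\frac1{4T}\sum_{\mathcal P}(f-\hat f)^2.$$

The output therefore maximizes $s-\lambda d$ up to $1/4$. Since $d\ge1$, either it has $s/d\ge\lambda$, or $\mathrm{OPT}<\lambda+1/4$. Bisection on $\lambda$, starting from the candidate $\hat f$, finishes in $O(\log(2+\|\xi\|_1))$ calls. ∎

### A.2 The smooth part of the learner's trajectory

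Let $\pi^\circ$ be the softmax policy of Algorithm 3 built from the true values. Let $\mu_h$ be the law of $x_h$ under $\pi^\circ$ when $x_1\sim\mu$. Put $C=3/\sigma$.

Fix estimates $\hat V$ and run $\hat\pi$ from $\nu\le\mu/\sigma$. With $k_h$ the index chosen at step $h$, define

$$u_h(k)=\frac{(\hat V_h^k-V_h^k)(x_h)}\tau,\qquad \delta_h=\min\{1,\max_ku_h(k)^2\},\qquad \ell_h=\log\frac{\hat\pi(k_h\mid x_h)}{\pi^\circ(k_h\mid x_h)}.$$

Let $\mathcal A_h$ be the event that $\delta_i<1$ and $\ell_1+\dots+\ell_i\le1$ for all $i<h$. Define

$$d_h=\mathbb P(x_h\in\cdot),\qquad\tilde d_h=\mathbb P(x_h\in\cdot,\ \mathcal A_h),\qquad\Delta=\mathbb E\sum_h\mathbf 1_{\mathcal A_h}\delta_h.$$

Both measures depend only on $\nu$ and on the estimates at steps before $h$.

**Lemma A.3.** *We have (a) $\tilde d_h\le C\mu_h$, and (b) $\mathbb P(\mathcal A_{H+1}^c)\le6\Delta$. Moreover, (c) the expected regret of $\hat\pi$ in this episode is at most $6\Delta+2/T$.*

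*Proof.* (a) On $\mathcal A_h$, the likelihood ratio of the trajectory up to $x_h$ against $\pi^\circ$ started from $\nu$ is at most $e$.

(b) We have $\ell_h=u_h(k_h)+\log\mathbb E_{k\sim\hat\pi}e^{-u_h(k)}$. Let $Y_h=\ell_h\mathbf 1\{\mathcal A_h,\delta_h<1\}$. Given the trajectory up to $x_h$, Hoeffding's lemma puts the mean of $Y_h$ in $[0,\mathbf 1_{\mathcal A_h}\delta_h/2]$. Its variance is at most $\mathbf 1_{\mathcal A_h}\delta_h$. If $\mathcal A_{H+1}$ fails, one of the following occurs.

- For some $h$, $\mathcal A_h$ holds and $\delta_h=1$. This has probability at most $\Delta$.
- The conditional means of the $Y_h$ sum to more than $1/2$. By Markov's inequality this has probability at most $\Delta$.
- A centered partial sum of the $Y_h$ exceeds $1/2$. By Doob's inequality this has probability at most $4\Delta$.

(c) The policy $\pi^\circ$ ever picks an index that is not good with probability at most $HKe^{-\beta/\tau}\le1/(2T)$. By the likelihood ratio bound, $\hat\pi$ does so with probability at most $6\Delta+2/T$. Couple $\hat\pi$ with a policy that replaces each such choice by a good one. By backward induction, that policy has value at least the benchmark. Returns lie in $[0,1]$, so (c) follows. ∎

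### A.3 The committee

We first show that a small Lipschitz bonus raises a Gaussian maximum by little more than its value at the maximizer.

**Lemma A.4.** *Let $(v_g)$ be a finite family of vectors, $\xi$ a standard Gaussian vector, and $W=\mathbb E\max_g\langle\xi,v_g\rangle$. Suppose $|m(g)-m(g')|\le\|v_g-v_{g'}\|$ for all $g,g'$, and that $\hat g=\hat g(\xi)$ attains the maximum up to $1$. Then for all $\theta>0$,*

$$\mathbb E\max_g\big(\langle\xi,v_g\rangle+\theta m(g)\big)\le(1+\theta^2)W+\theta\,\mathbb Em(\hat g)+1.$$

*Proof.* Call the left side $F(\theta)$, for any real $\theta$. Let $F_\lambda$ be the same expression with the maximum replaced by $\lambda^{-1}\log\sum_g\exp(\lambda\,\cdot)$, and let $\rho$ be the associated Gibbs distribution on indices. By the Lipschitz condition and Gaussian integration by parts,

$$F_\lambda''=\lambda\,\mathbb E\operatorname{Var}_\rho(m)\le\lambda\,\mathbb E\operatorname{tr}\operatorname{Cov}_\rho(v)=\mathbb E\langle\xi,\mathbb E_\rho v\rangle\le W.$$

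Letting $\lambda\to\infty$ gives $F(\theta)+F(-\theta)\le2W+\theta^2W$. Evaluating at $\hat g$ gives $F(-\theta)\ge W-1-\theta\,\mathbb Em(\hat g)$. ∎

Below, a sub-probability law describes a state that may be absent. Let $\chi_t$ indicate that episode $t$ has a tag larger than $R$.

**Lemma A.5.** *Fix a class $\mathcal G\ni0$ of at most $|\mathcal V|$ functions into $[-1,1]$. Suppose the states in block $I$ are independent of each other and of the tags, with sub-probability laws $p_t$. Put $P_I=\sum_{t\in I}p_t(\mathcal X)$. Then the output $U$ of* Cover$(I,\mathcal G,q)$ *satisfies*

$$\mathbb E\max_{g\in\mathcal G}\sum_{t\in I}\chi_t\,p_t(g^2\mathbf 1_{U^c})\lesssim\frac{LP_I}q+L^9.$$

*Proof.* Let $U_i$ be the set before round $i$, and put

$$\Lambda_i=\alpha\sum_{t\in I:\ \mathrm{tag}(t)\ge i}p_t|_{U_i^c}.$$

Then $\Lambda_{i+1}\le\Lambda_i$. Given the earlier rounds, the list in round $i$ consists of independent points with mean measure $\Lambda_i$. Let $\hat\Lambda$ be its counting measure.

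For a measure $\Lambda$, let $X_\Lambda$ be the centered Gaussian process on $\mathcal G$ with covariance $\Lambda(gg')$. Write $\mathsf E$ for expectation over such auxiliary Gaussians only. Our potential is

$$W_i=\mathsf E\max_gX_{\Lambda_i}(g).$$

Since $0\in\mathcal G$, we have $\max_g\|g\|_{\Lambda_i}\le\sqrt{2\pi}\,W_i$. Also $W_i\le\sqrt{2LT}$.

*Step 1: a new committee member has little uncovered mass.* Let $m(g)=\|g\|_{\Lambda_{i+1}}$. Let $g_0$ be one more independent draw from step 2 of round $i$, and put $\bar m_i=\mathsf Em(g_0)$. For any $a_0,\dots,a_q\in[0,1]$,

$$\sum_la_l\,\mathbf 1\Big\{\sum_{l'\ne l}a_{l'}<1\Big\}\le2.$$

Apply this with $a_l=g_l(x)^2$. The draws $g_0,\dots,g_q$ are exchangeable given the sample, so

$$\mathbb E\bar m_i^2\le2\alpha P_I/q.\tag{3}$$

*Step 2: the potential contracts.* With probability at least $1-T^{-2}$, (1) holds between $\hat\Lambda$ and $\Lambda_i$ for all differences $g-g'$. Work on this event. The parameter in (2) for $X_{\hat\Lambda}$ and $X_{\Lambda_i}$ is then $\gamma\lesssim\sqrt L\,W_i+L$.

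Set $\theta=1/(4\sqrt L)$. Summing Gaussian tails over $g$ gives

$$\mathsf E\max_g\big(X_{\Lambda_{i+1}}(g)-2\sqrt L\,m(g)\big)\le|\mathcal V|\sqrt Te^{-2L}\le1.$$

Using this, then Jensen's inequality with $\Lambda_{i+1}\le\Lambda_i$, and then (2),

$$\Big(1+\frac1{8L}\Big)W_{i+1}\le\mathsf E\max(X_{\Lambda_{i+1}}+\theta m)+1\le\mathsf E\max(X_{\hat\Lambda}+\theta m)+\sqrt{\gamma L}+1.$$

By (1), $|m(g)-m(g')|\le\|g-g'\|_{\hat\Lambda}+c\sqrt L$. So the function $\tilde m(g)=\min_{g'}\{m(g')+\|g-g'\|_{\hat\Lambda}\}$ is $1$-Lipschitz for $\|\cdot\|_{\hat\Lambda}$ and satisfies $m-c\sqrt L\le\tilde m\le m$. Apply Lemma A.4 to $\tilde m$, and use $\mathsf E\max X_{\hat\Lambda}\le W_i+\sqrt{\gamma L}$. This gives

$$\Big(1+\frac1{8L}\Big)W_{i+1}\le\Big(1+\frac1{16L}\Big)W_i+\theta\bar m_i+3\sqrt{\gamma L}+c.$$

By the AM–GM inequality, $3\sqrt{\gamma L}\le W_i/(32L)+cL^{5/2}$. Hence

$$W_{i+1}\le\Big(1-\frac1{36L}\Big)W_i+\frac{\bar m_i}{\sqrt L}+cL^{5/2}.$$

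*Step 3: iteration.* Take root-mean-square norms. The failure event adds at most $\sqrt{2LT}/T$, which the last term absorbs. Iterating for $R=36L^2$ rounds and using (3),

$$(\mathbb EW_{R+1}^2)^{1/2}\le e^{-L}\sqrt{2LT}+36L\Big(\sqrt{\frac{2\alpha P_I}{qL}}+cL^{5/2}\Big).$$

The maximum in the statement is at most $2\pi W_{R+1}^2/\alpha$, and $1/\alpha=72L^2$. ∎

### A.4 One stage

**Lemma A.6.** *Let $\varepsilon\in\{\varepsilon_0,\dots,\varepsilon_J\}$. Suppose* Stage$(\varepsilon)$ *receives independent states with fixed sub-probability laws $p_t$. Suppose its labels are conditionally independent, lie in $[0,1]$, and have conditional mean $f^\star\in\mathcal V$. Let $\tilde p_t\le p_t$ be fixed measures with $\tilde p_t\le C\mu'$ for a probability measure $\mu'$.*

*Write $\hat f_t,U_t$ for the fit and abstention set in episode $t$, and put $D_t=\min\{1,(\hat f_t-f^\star)^2/\tau^2\}$. Let $Q=\varepsilon\sum_tp_t(\mathcal X)$ be the expected number of labels. Then*

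$$\text{(a)}\quad\varepsilon\,\mathbb E\sum_t\tilde p_t(U_t)\le c\sqrt{HK}\,\Gamma,\qquad\qquad\text{(b)}\quad\mathbb E\sum_t\tilde p_t(D_t\mathbf 1_{U_t^c})\le cL\Gamma+\frac Q{12N}.$$

The non-smooth parts $p_t-\tilde p_t$ are arbitrary and enter only through $Q$.

*Proof.* Index the $T\varepsilon/w$ periods by $n$, and write $\hat f_n,D_n,\mathcal G_n$ for the objects fixed during period $n$. Let $\Lambda_{<n}$ be the sum of $p_t$ over earlier periods. Identify $\tilde p_t$ with its density with respect to $\mu'$.

Given the labeled states, Hoeffding's inequality shows that $f$ fits the labels at least as well as $f^\star$ with probability at most $\exp(-\frac12\sum_{\mathcal D}(f-f^\star)^2)$. Combine this with (1) and a union bound. With probability at least $1-1/T$, in every period, $\sum_{\mathcal D}(\hat f_n-f^\star)^2\le cL$ and

$$\varepsilon\Lambda_{<n}((f-f')^2)\le2\sum_{\mathcal D}(f-f')^2+cL\qquad\text{for all }f,f'\in\mathcal V.$$

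By the definition of $g_f$, it follows that

$$\varepsilon\Lambda_{<n}(g^2)\le cL\ \text{ for all }g\in\mathcal G_n,\qquad D_n\le c\,g_{f^\star}^2/\tau^2.\tag{4}$$

The failure event adds at most $1$ to each expectation below.

(a) Put $a_n=\varepsilon\sum_{t\in\text{period }n}\tilde p_t\mathbf 1_{U_t}$. A period has $w/\varepsilon$ episodes, so $a_n\le wC$.

The indicator of $U_t$ is at most a sum of $JRM/\varepsilon$ functions $g^2$ with $g\in\mathcal G_n$. By (4), $\varepsilon^2\Lambda_{<n}(U_t)\le cJRML$. Thus

$$\sum_n\mu'\Big(a_n\sum_{n'<n}a_{n'}\Big)\le\sum_n\ \sum_{t\in\text{period }n}C\varepsilon^2\Lambda_{<n}(U_t)\lesssim CTML^4.$$

Lemma A.1 bounds $\sum_n\mu'(a_n)$ by $wC+cL^2\sqrt{CTM}$. Since $M\lesssim HKL^3/\tau^2$, this is at most $c\sqrt{HK}\,\Gamma$.

(b) The indicator $\chi_t$ is independent of $(D_t,U_t)$ and has mean $(1-\alpha)^R\ge1/2$. At the cost of a factor $2$, we may multiply each term by $\chi_t$.

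Fix a period $n$ and a state $x$. Let $\omega_n(x)$ be the last window of the period in which the stage does not abstain on $x$. It exists because $U$ is empty in the first window. By step 4 of Algorithm 1, each episode of the period before $\omega_n(x)$ lies in a block $I$ with $x\notin U_I$. After $\omega_n(x)$, the stage abstains on $x$. Therefore, pointwise,

$$\sum_{t\in\text{period }n}\chi_t\tilde p_tD_n\mathbf 1_{U_t^c}\ \le\ \sum_{I\subseteq\text{period }n}\ \sum_{t\in I}\chi_t\tilde p_tD_n\mathbf 1_{U_I^c}\ +\ b_n,\tag{5}$$

where $b_n(x)=D_n(x)\sum_{t\in\omega_n(x)}\tilde p_t(x)\le wC\,D_n(x)$.

We first bound the terms $b_n$. By (4),

$$\mu'\Big(b_n\sum_{n'<n}b_{n'}\Big)\le wC\,\Lambda_{<n}(D_n)\lesssim\frac{wCL}{\varepsilon\tau^2}.$$

Summing over the $T\varepsilon/w$ periods, Lemma A.1 gives $\sum_n\mu'(b_n)\lesssim wC+\sqrt{CTL}/\tau\lesssim\Gamma$.

For the double sum in (5), use $\tilde p_t\le p_t$ and (4). Then apply Lemma A.5 conditionally on the earlier periods, which determine $\mathcal G_n$. There are at most $2T/w$ blocks in total, and each episode lies in at most $L$ of them. The expected contribution is thus at most

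$$\frac c{\tau^2}\Big(\frac{L^2Q}M+\frac{L^9T}w\Big)\le\frac{cQ}{c_1N}+cL\Gamma.$$

This constant $c$ does not depend on $c_1$. Taking $c_1$ large enough proves (b). ∎

### A.5 Proof of Theorem 5.1

Let $d_{t,h},\tilde d_{t,h},\Delta_t$ be the objects of Appendix A.2 for episode $t$, and put $\mathcal E=\mathbb E\sum_t\Delta_t\le HT$. Fix a stage $s=(h,k,j)$, and let $B_t^s$ be the set of states that reach it in episode $t$.

**Independence.** Represent all randomness by independent seeds. There is one for the sequence of owners, one for each stage, and one for each episode. An episode's seed supplies its initial state, action draws, transitions and rewards. Since the adversary is oblivious, the initial state depends on this seed alone.

Order the stages lexicographically. Whether $s$ receives a state in an episode that it owns, and which state, depends only on that episode's seed and on earlier stages. By induction, the history of any stage is determined by the owners, the seeds of stages up to and including it, and the seeds of the episodes those stages own.

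Condition on the owners, on the seeds of the stages before $s$, and on the seeds of their episodes. Then $s$ receives independent states with the fixed laws

$$p_t=\mathbf 1\{s\text{ owns }t\}\;d_{t,h}|_{B_t^s}.$$

Define $\tilde p_t$ in the same way from $\tilde d_{t,h}$. By Lemma A.3(a), Lemma A.6 applies with $\mu'=\mu_h$ and $f^\star=V_h^k$.

The owner of episode $t$ is independent of everything determined before that episode. So each expected sum in Lemma A.6 is exactly $1/N$ times the corresponding expected sum over all episodes.

**Labels.** For fixed $h,k$, put $S_j=\mathbb E\sum_t\tilde d_{t,h}(B_t^{(h,k,j)})$. Here $j=J+1$ refers to the states on which every stage abstains. We have $\varepsilon_0S_0\le w\le2\Gamma$, and Lemma A.6(a) gives $\varepsilon_jS_{j+1}\le cN\sqrt{HK}\,\Gamma$. Since $\varepsilon_{j+1}=2\varepsilon_j$ and $\varepsilon_J=1$,

$$\varepsilon_jS_j\le cN\sqrt{HK}\,\Gamma\quad(0\le j\le J),\qquad S_{J+1}\le cN\sqrt{HK}\,\Gamma.$$

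By Lemma A.3(b), stage $s$ requests at most $\varepsilon_j(S_j+6\mathcal E)/N$ labels in expectation. The expected total over all stages therefore satisfies

$$Q_{\rm tot}\le cN\sqrt{HK}\,\Gamma+6\mathcal E.\tag{6}$$

**Errors.** Bound the maximum over $k$ in $\delta_h$ by a sum. For each $k$, either one stage supplies the estimate, or all stages abstain and the truncated error is at most $1$. Summing Lemma A.6(b) over the stages gives

$$\mathcal E\le cN^2L\Gamma+\frac{Q_{\rm tot}}{12}+c(HK)^{3/2}N\Gamma.\tag{7}$$

Substituting (6) into (7) leaves $\mathcal E/2$ on the right. Since $N\le HKL$, we obtain $\mathcal E+Q_{\rm tot}\lesssim(HK)^{5/2}L^3\Gamma$.

Each label request costs at most $1$. By Lemma A.3(c),

$$\mathrm{Reg}_T\le Q_{\rm tot}+6\mathcal E+2\lesssim\frac{(HK)^{5/2}L^8}{\beta}\sqrt{\frac T\sigma}.$$

**Computation.** There are $N$ stages, each with at most $2T/w$ blocks. Each block needs at most $RMT/w$ maximizations. By Lemma A.2, the expected number of oracle calls, including the refits, is

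$$O\big(N(T/w)^2RML\big)=O(H^2K^2T/\sigma).$$

All other work consists of forming datasets and evaluating stored functions. The assumption $\Gamma\le T/2$ implies $1/\sigma\le T$, so the time is polynomial as claimed. ∎

### A.6 Proof of Theorem 5.2

We may assume $\varepsilon<1$, which gives $C\le3T$. Define $d_{t,h}$ and $\tilde d_{t,h}$ conditionally on the past. Fix $h,k$, and write $f^\star=V_h^k$ and $\hat f_t$ for its fit.

If episode $t$ yields a label $(x,y)$ for $(h,k)$, let $Z_t(f)=(f(x)-y)^2-(f^\star(x)-y)^2$. Otherwise let $Z_t(f)=0$. By Hoeffding's lemma and the bound $e^{-a/2}\le1-a/3$ on $[0,1]$,

$$\mathbb E[e^{-Z_t(f)}\mid\text{past}]\le\exp\Big(-\frac\varepsilon{3HK}\,d_{t,h}((f-f^\star)^2)\Big).$$

Apply Ville's inequality and a union bound over $f$, and use $\sum_{i<t}Z_i(\hat f_t)\le0$. With probability at least $1-1/T$,

$$\sum_{i<t}d_{i,h}((\hat f_t-f^\star)^2)\le3HKL/\varepsilon\qquad\text{for all }t.$$

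Let $D_t=\min\{1,(\hat f_t-f^\star)^2/\tau^2\}$. Lemma A.1, applied to $D_t$ times the density of $\tilde d_{t,h}$ with respect to $\mu_h$, gives

$$\mathbb E\sum_t\tilde d_{t,h}(D_t)\lesssim\sqrt{\frac{CTHKL}{\varepsilon\tau^2}}.$$

Summing over $h,k$ and using Lemma A.3(c),

$$\mathrm{Reg}_T\lesssim\varepsilon T+\frac{(HKL)^{3/2}}\beta\sqrt{\frac T{\sigma\varepsilon}}.$$

The stated $\varepsilon$ balances the two terms. ∎

## B Lower Bound Proofs

### B.1 The hidden trees

A state is a pair $(u,s)$, where $u\in[0,1]$ and $s$ is a binary string of length less than $H$. Episodes start with the empty string. Base policy $k\in\{0,1\}$ always appends the bit $k$. The only reward comes at the end and depends on $u$ and the leaf $y\in\{0,1\}^H$.

Draw locations $u_1,\dots,u_n\in[0,1]$ and keys $b_1,\dots,b_n\in\{0,1\}^H$ independently and uniformly. At location $u_i$ the reward is Bernoulli with mean $\phi_{b_i}(y)$, specified below. All other locations have a known default reward.

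**Schedule.** For an integer $1\le m\le T$, put

$$\ell=\max\{m,\lceil\sqrt{2\sigma mT}\rceil\}\le T,\qquad n=\lfloor T/\ell\rfloor.$$

Phase $i$ has $\ell$ episodes. Each starts at $u_i$ with probability $m/\ell$ and at location $0$ otherwise. Any remaining episodes start at $0$.

Let $\mu$ put mass $1/2$ on location $0$ and mass $1/(2n)$ on each $u_i$. The schedule is oblivious, and it is $\sigma$-smooth because $\sigma\le1/2$ and $2n\sigma m/\ell\le1$.

The number of visits to $u_i$ is binomial with integer mean $m$, so it is at least $m$ with probability at least $1/2$. Call the first $m$ visits to each tree *early*. The expected number of early visits is at least

$$\frac{nm}2\gtrsim\min\{T,\sqrt{mT/\sigma}\}.\tag{8}$$

**Class and oracle.** Let $f_{i,b,k}$ be the value function of policy $k$ when the trees before $i$ have their true keys, tree $i$ has key $b$, and every other location has the default reward. Let $\mathcal V$ consist of these functions. It is realizable and has at most $2^{H+1}n$ members. The oracle returns the lexicographically first minimizer $(i,b,k)$.

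Until phase $i$ ends, the learner's datasets almost surely contain no state of a later tree. On such a dataset, every $f_{i',b,k}$ with $i'>i$ agrees with $f_{i,b_i,k}$. The oracle therefore returns a function whose first index is at most $i$.

That subfamily is determined by $u_1,\dots,u_i$ and $b_1,\dots,b_{i-1}$. We reveal these to the learner at the start of phase $i$, after which it can simulate the oracle. During phase $i$, its only information about $b_i$ thus comes from rewards in tree $i$.

In both proofs below the benchmark is optimal, so every episode has nonnegative expected regret. A lower bound on average over the random instance implies the same bound for some fixed instance.

### B.2 Proof of Theorem 5.3

The default reward is $0$. Set $\phi_b(b)=1$. For $y\ne b$, set $\phi_b(y)=\frac12+2\beta\,\mathrm{lcp}(y,b)$, where lcp is the length of the longest common prefix. The assumptions give $128\beta^2H^2\le1$, so every leaf other than $b$ has mean at most $3/4$.

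At each prefix of $b$, the base policy that plays the next bit of $b$ is better than the other by at least $2\beta$. Every benchmark policy therefore reaches $b$ and earns $1$.

Take $m=\min\{T,\lfloor1/(128\beta^2H^2)\rfloor\}$, and condition on the visit times. We bound the probability of reaching $b$ in some early visit. It does not change if we replace $\phi_b(b)$ by $\frac12+2\beta H$.

Compare this modified tree with one in which all means equal $1/2$. There, the probability averaged over $b$ is at most $m2^{-H}\le1/4$. For $\eta\le1/4$ we have $\mathrm{KL}(\mathrm{Ber}(\frac12)\,\|\,\mathrm{Ber}(\frac12+\eta))\le4\eta^2$. The divergence over $m$ visits is therefore at most $16m\beta^2H^2\le1/8$, and Pinsker's inequality adds at most $1/4$.

Each early visit thus misses $b$ with probability at least $1/2$ and has expected regret at least $1/8$. The theorem follows from (8). ∎

### B.3 Proof of Theorem 5.4

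Take $H=1$, $\phi_b(y)=\mathbf 1\{y=b\}$, and default reward $\mathbf 1\{y=0\}$. The benchmark earns $1$ everywhere. Each exploration episode has expected regret $1/2$, so $\mathrm{Reg}_T\ge\varepsilon T/2$.

Take $m=\min\{T,\lceil1/(2\varepsilon)\rceil\}$. At any early visit, with probability at least $1-(m-1)\varepsilon\ge1/2$, no previous visit to that tree was an exploration episode. In that case the learner's action is independent of the key.

Each early visit thus has expected regret at least $1/4$. By (8),

$$\mathrm{Reg}_T\gtrsim\max\Big\{\varepsilon T,\ \min\Big\{T,\sqrt{\frac T{\sigma\varepsilon}}\Big\}\Big\}\ge\min\{T,\ T^{2/3}\sigma^{-1/3}\}.\qquad∎$$
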